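# A Short Proof of the Precision Limit for Regression with Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Bullins, Hazan and Koren proved that linear regression with the absolute loss cannot be solved to precision better than $\Omega(d^{-3/2})$ by a learner that sees only $d-1$ of the $d$ attributes of each example. We give a short proof of this theorem. The hard examples come in pairs, so that the triangle inequality eliminates all but one coordinate of the regressor, and a three-line computation both identifies the optimum and bounds the excess loss. The proof improves the constants and, for attributes in the Euclidean unit ball, raises their lower bound from $\Omega(d^{-2})$ to $\Omega(d^{-3/2})$.

## 1 Introduction

Fitting a linear model requires measuring the attributes of each training example, and measurements can be expensive. A participant in a clinical study, for instance, may consent to some of the relevant tests but not to all of them. One would like to know whether recruiting more participants can make up for the missing tests.

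The Limited Attribute Observation (LAO) model of Ben-David and Dichterman [1] makes this question precise: the learner may inspect $k$ of the $d$ attributes of each example. For the squared loss, Cesa-Bianchi et al. [5] showed that $k=2$ suffices for any desired precision, and Hazan and Koren [7] reduced the number of examples needed. For the absolute loss the answer is negative. The main result of Bullins, Hazan and Koren [3, Theorem 3] is that, even with $k=d-1$ and arbitrarily many examples, no algorithm can guarantee an excess loss $\varepsilon<\frac1{60}d^{-3/2}$. We know of no other proof of this theorem. Later lower bounds for regression with missing coordinates [4, 6] concern different models, in which an adversary has some control over what is hidden.

The proof in [3] uses the uniform distributions on the even-weight and odd-weight points of $\{0,1\}^d$, with a constant label. These are easily seen to be indistinguishable. The work lies in showing that no regressor is good for both. For each of the two expected losses, that proof describes the subdifferential at a candidate minimizer, evaluates it through an alternating binomial identity, and applies Stirling's bounds. It then separates two slabs containing the near-optimal regressors.

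In this paper we avoid that work by changing the distributions. Each parity example is paired with a second example that has the same first $d-1$ attributes. The first $d-1$ weights of the regressor cancel in the difference of the two residuals, so the triangle inequality leaves a problem in one variable. Averaging over a single random sign solves that problem, for both distributions at once.

The pairing is the new ingredient. From [3] we keep the two-point method, which goes back to Le Cam, and the use of a parity constraint to hide one bit (a standard device in secret sharing; see [2]). The averaging step is a variant of the familiar computation of the correlation between majority and parity (see [8, Section 5.3]). The proof is self-contained and invokes no result from these works.

## 2 Setup and Statement of Results

For a distribution $\mathcal D$ over $\mathbb R^d\times\mathbb R$, the expected absolute loss and the excess loss of a regressor $\mathbf w$ are

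$$L_{\mathcal D}(\mathbf w)=\mathbb E_{(\mathbf x,y)\sim\mathcal D}\,|\mathbf w^\top\mathbf x-y|,\qquad \Delta_{\mathcal D}(\mathbf w)=L_{\mathcal D}(\mathbf w)-\inf_{\mathbf w'\in\mathbb R^d}L_{\mathcal D}(\mathbf w').$$

An algorithm is given any finite number of independent examples from $\mathcal D$. It sees every label and at most $d-1$ attributes of each example, and outputs some $\hat{\mathbf w}\in\mathbb R^d$. It may be randomized, and it may choose the attributes adaptively.

### 2.1 Main Results

**Theorem 1.** *Let $d\ge4$ be even and let $0<\varepsilon\le\frac13d^{-3/2}$. There are two distributions $\mathcal D_+,\mathcal D_-$ over $\{\mathbf x:\|\mathbf x\|_\infty\le1\}\times[-1,1]$, each with a global loss minimizer $\mathbf w^*$ satisfying $\|\mathbf w^*\|_1=1$, such that every algorithm observing at most $d-1$ attributes per example has*

$$\max_{\mathcal D\in\{\mathcal D_+,\mathcal D_-\}}\mathbb E\big[\Delta_{\mathcal D}(\hat{\mathbf w})\big]>\varepsilon
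\qquad\text{and}\qquad
\max_{\mathcal D\in\{\mathcal D_+,\mathcal D_-\}}\Pr\big[\Delta_{\mathcal D}(\hat{\mathbf w})>\varepsilon\big]\ge\frac12,$$

*where $\hat{\mathbf w}$ is its output on examples from $\mathcal D$.*

This is Theorem 3 of [3], with $\frac13$ in place of $\frac1{60}$ and with norm bound $1$ in place of $2$.

The quantifiers need a comment. The statement in [3] speaks of a single distribution that is hard for all algorithms. This cannot be read literally, since an algorithm could ignore its data and output that distribution's minimizer. The argument in [3] produces, as ours does, a pair of distributions, fixed in advance, such that every algorithm fails on one of them.

Two extensions are proved in the appendix. The first improves on the range $\varepsilon<\frac1{60}d^{-2}$ of [3, Corollary 4].

**Corollary 2.** *Theorem 1 holds, for the same range of $\varepsilon$, with the norm conditions replaced by $\|\mathbf x\|_2\le1$ and $\|\mathbf w^*\|_2=1$.*

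**Corollary 3.** *Theorem 1 and Corollary 2 also hold for odd $d\ge3$.*

## 3 Lower Bound for the Absolute Loss

We first define the distributions. Draw $\mathbf z$ uniformly from $\{\pm1\}^{d-1}$, and set

$$t=\tfrac12(z_1+\dots+z_{d-2}),\qquad s=z_1+\dots+z_{d-1}=2t+z_{d-1},\qquad \chi=(-1)^t z_{d-1}.$$

Here $t$ is an integer because $d$ is even, and flipping any one coordinate of $\mathbf z$ flips $\chi$. For a sign $\sigma\in\{\pm1\}$, an example from $\mathcal D_\sigma$ takes one of two forms, chosen by an independent fair coin:

$$\text{(A)}\quad \mathbf x=(\mathbf z,\,0),\ \ y=s/d;\qquad\qquad \text{(B)}\quad \mathbf x=(\mathbf z,\,-\sigma\chi),\ \ y=0.$$

In both cases $\|\mathbf x\|_\infty\le1$ and $|y|\le1$. Write $L_\sigma$ and $\Delta_\sigma$ for the loss and the excess loss under $\mathcal D_\sigma$, and let $p=\Pr[t=0]$.

The next two lemmas say that the learner has no information about $\sigma$, and that it needs $\sigma$ to set its last weight.

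**Lemma 4.** *The output of an algorithm that observes at most $d-1$ attributes per example has the same law under $\mathcal D_+$ and $\mathcal D_-$.*

**Lemma 5.** *The vector $\mathbf w^*_\sigma=\frac1d(1,\dots,1,\sigma)$ minimizes $L_\sigma$, and for all $\mathbf w\in\mathbb R^d$,*

$$\Delta_\sigma(\mathbf w)\ge\frac p2\,\Big|w_d-\frac\sigma d\Big|.$$

*Proof of Theorem 1.* Clearly $\|\mathbf w^*_\sigma\|_1=1$. Put $n=(d-2)/2$. Then $p=4^{-n}\binom{2n}{n}=\prod_{j=1}^n\frac{2j-1}{2j}$, and since $(2j-1)^2\ge4j(j-1)$,

$$p^2\ge\frac14\prod_{j=2}^n\frac{j-1}{j}=\frac1{4n}>\frac1{2d}. \tag{1}$$

Adding the bounds of Lemma 5 for the two signs gives, for every $\mathbf w$,

$$\Delta_+(\mathbf w)+\Delta_-(\mathbf w)\ge\frac pd>\frac{d^{-3/2}}{\sqrt2}>2\varepsilon.$$

Apply this to $\hat{\mathbf w}$ drawn from the common output law of Lemma 4. One of the two terms has expectation greater than $\varepsilon$. Also, in every outcome at least one term exceeds $\varepsilon$, so one of them does so with probability at least $\frac12$. $\square$

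We now prove the two lemmas.

*Proof of Lemma 4.* Delete attribute $i$ from an example. We claim that the law of what remains, label included, does not depend on $\sigma$. This is clear for form (A), and for form (B) when $i=d$. For form (B) with $i<d$, flipping $z_i$ preserves the law of $\mathbf z$ and has the same effect on the remaining entries as flipping $\sigma$.

Now fix the algorithm's internal randomness. A possible transcript of labels, queries and answers occurs exactly when the sample has the recorded values in the recorded positions. Its probability is therefore a product over the examples, with each factor involving one label and at most $d-1$ attributes. By the claim, no factor depends on $\sigma$. The transcript determines the output. $\square$

*Proof of Lemma 5.* Write $\mathbf w=\frac1d(\mathbf u,\sigma v)$ with $\mathbf u\in\mathbb R^{d-1}$ and $v\in\mathbb R$, so that $\mathbf w^*_\sigma$ corresponds to $\mathbf u=\mathbf 1$, $v=1$. Then

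$$
\begin{aligned}
2d\,L_\sigma(\mathbf w)=\mathbb E\big[\,|\mathbf u^\top\mathbf z-s|+|\mathbf u^\top\mathbf z-v\chi|\,\big]
&\ge\mathbb E\,|s-v\chi|\\
&=\mathbb E\max\big\{2|t|,\ |1-(-1)^tv|\big\}\\
&\ge 2\,\mathbb E|t|+p\,|1-v|.
\end{aligned}
\tag{2}
$$

The first line is the triangle inequality. For the second, write $s-v\chi=2t+(1-(-1)^tv)\,z_{d-1}$ and average over the sign $z_{d-1}$, which is independent of $t$, using $\frac12(|a+b|+|a-b|)=\max\{|a|,|b|\}$. For the third, keep the first entry of the maximum when $t\ne0$ and the second when $t=0$.

At $\mathbf u=\mathbf 1$, $v=1$, both inequalities are equalities: the first because $\mathbf 1^\top\mathbf z=s$, and the second because $|1-(-1)^t|\le2|t|$ for every integer $t$. Thus $2d\,L_\sigma(\mathbf w^*_\sigma)=2\,\mathbb E|t|$. Subtracting this from (2) gives

$$L_\sigma(\mathbf w)-L_\sigma(\mathbf w^*_\sigma)\ge\frac p{2d}\,|1-v|=\frac p2\,\Big|w_d-\frac\sigma d\Big|\ge0,$$

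which proves both assertions. $\square$

## 4 Conclusions and Future Work

Once the examples are paired, the $\Omega(d^{-3/2})$ precision limit for the absolute loss follows from the triangle inequality and the probability that $d-2$ fair signs sum to zero.

The true order of the limit remains to be determined. In the Euclidean setting it lies between the $\Omega(d^{-3/2})$ of Corollary 2 and the $O(d^{-1/2})$ achieved by the algorithm of [3, Theorem 8]. We have not revisited the companion results of [3] on the squared and hinge losses, and it would be interesting to know for which other losses a similar pairing works.

## A Proofs of the Corollaries

### A.1 Proof of Corollary 2

Replace each example $(\mathbf x,y)$ by $(\mathbf x/\sqrt d,\,y)$, so that the attributes lie in the Euclidean unit ball. The new loss at $\sqrt d\,\mathbf w$ equals the old loss at $\mathbf w$, so it is minimized by the unit vector $\sqrt d\,\mathbf w^*_\sigma$. By rescaling its observations and its output, any algorithm for the new pair becomes an algorithm for the old pair with the same excess loss. $\square$

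### A.2 Proof of Corollary 3

For odd $d$, use the integer $t=\frac12(z_1+\dots+z_{d-2}-1)$, keep $s=z_1+\dots+z_{d-1}$ and $\chi=(-1)^tz_{d-1}$, and give form (B) the label $1/d$. The proof of Lemma 4 is unaffected. The first line of (2) becomes

$$2d\,L_\sigma(\mathbf w)=\mathbb E\big[\,|\mathbf u^\top\mathbf z-s|+|\mathbf u^\top\mathbf z-v\chi-1|\,\big]\ge\mathbb E\,|s-1-v\chi|.$$

Since $s-1=2t+z_{d-1}$, the rest of the proof of Lemma 5 is unchanged. With $n=(d-1)/2$ we have $p=2^{-(2n-1)}\binom{2n-1}{n}=4^{-n}\binom{2n}{n}$, so (1) still holds. Theorem 1 and Corollary 2 follow as before. $\square$
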